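# Continuous-time limits of multivariate GARCH processes

Claude

*Autonomous unpublished manuscript*

We classify weak limits of multivariate GARCH processes of fixed order whose coefficients preserve positive semidefiniteness. This class contains all BEKK models. No scaling of the parameters is prescribed.

Suppose that the dimension is at least two, the limiting covariance process is non-degenerate and the limiting returns are not absolutely continuous. Then, for arbitrary i.i.d. innovations, only two kinds of limit occur. One is a multivariate COGARCH process driven by the full quadratic variation of the returns. The other is a Nelson-type process in which the ARCH coefficient has become scalar. In particular, a non-degenerate MUCOGARCH(1, 1) process with a non-scalar ARCH matrix, jumps and a Brownian component is not such a limit.

For a positive definite initial covariance, we also determine all limits, degenerate or not, in two settings. In the first, every portfolio can jump. In the second, the innovations have a fixed standardized law whose square has a finite, non-singular covariance. These limits are factor models on symmetric cones.

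## 1. Introduction

The simplest BEKK model [4] for $d$-dimensional returns $X_k$ is

$$X_k=\Sigma_{k-1}^{1/2}\varepsilon_k,\qquad \Sigma_k=\Omega+AX_kX_k^*A^*+B\Sigma_{k-1}B^*,\tag{1.1}$$

with i.i.d. innovations $\varepsilon_k$. Stelzer [19] proposed the MUCOGARCH(1, 1) process as its continuous-time counterpart:

$$\begin{aligned}\mathrm dG_t&=V_{t-}^{1/2}\,\mathrm dL_t,\\ \mathrm dV_t&=(B(V_{t-}-C)+(V_{t-}-C)B^*)\,\mathrm dt+AV_{t-}^{1/2}\,\mathrm d[L,L]^{\mathfrak d}_t\,V_{t-}^{1/2}A^*.\end{aligned}\tag{1.2}$$

Here $L$ is a Lévy process, $[L,L]^{\mathfrak d}$ is the jump part of its quadratic variation, $C$ is positive definite and $V_0\ge C$. The definition rests on an analogy with (1.1). We ask whether (1.2) is a limit of GARCH models, and which other limits exist.

In dimension one, particular scalings lead to Nelson's diffusion [14], to a deterministic variance [1], or to the COGARCH process of [9] (see [8, 12]). In higher dimensions, diffusion limits of conditional correlation models are derived in [6], and exponential COGARCH processes are approximated in [18]. These results start from a chosen scaling and compute its limit. To our knowledge, the set of possible limits of the multivariate model has not been determined.

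We assume convergence in law and deduce how the parameters must behave. For $d\ge2$, Theorem 4.1 shows that a non-degenerate limit with non-trivial returns satisfies $\mathrm dG=V_-^{1/2}\mathrm dL$ and one of

$$\mathrm dV=(\Omega+\mathbf BV)\,\mathrm dt+\mathbf A(\mathrm d[G,G]),\qquad\mathrm dV=(\Omega+\mathbf BV)\,\mathrm dt+V_-^{1/2}\,\mathrm dZ\,V_-^{1/2}.$$

In the first equation $\mathbf A$ is any positive linear map. In the second, $L$ is an isotropic Brownian motion with drift, $Z$ is a matrix Lévy process, and no ARCH matrix is left. Thus a non-scalar ARCH coefficient survives only in the COGARCH equation.

That equation contains the whole of $[G,G]$. For $d=1$, omitting the continuous part only changes a parameter. For $d\ge2$, it generally destroys the approximability of (1.2) (Corollary 4.4).

A limit can have several volatility-of-volatility parameters if it is degenerate, that is, if some directions of $\Sigma_k$ relax infinitely fast. Theorem 5.3 finds all such limits in Nelson's setting of a fixed innovation law. For Gaussian innovations they are built from real, complex or quaternionic positive semidefinite cones and from Lorentz cones, with one noise parameter for each irreducible cone.

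Some of our tools have precedents. Fast variables are removed with resolvents, in the tradition of [10]. Idempotent positive maps appear in a similar way in the theory of infinitely divisible quantum channels [2]. The Jordan structure comes from a theorem of Effros and Størmer [3], and one step of Lemma 6.6 is a finite-dimensional version of an argument for disjointness preserving maps [22]. The noise $V^{1/2}\mathrm dW\,V^{1/2}$ is familiar from [15, 16].

Section 2 fixes notation and Section 3 defines the models. Non-degenerate limits are treated in Section 4 and degenerate ones in Section 5. The proofs are in Section 6.

## 2. Preliminaries

### 2.1. Notation

We write $\mathbb S_d$, $\mathbb S_d^+$ and $\mathbb S_d^{++}$ for the symmetric, positive semidefinite and positive definite real matrices. The transpose is $A^*$, the inner product is $\langle u,v\rangle=\operatorname{tr}(uv)$, and $|\cdot|$ is the Euclidean norm. Linear maps on spaces of matrices are printed in bold, with operator norm $\|\cdot\|$ and identity $\mathbf I$. *Scalar* means a multiple of the identity.

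Consider finite-dimensional spaces ordered by closed, pointed convex cones with interior points. A linear map is *positive* if it respects the cones. For a fixed interior point $x$, the norm of a positive map $\mathbf T$ is comparable to $|\mathbf Tx|$.

A map $\mathbf B$ is *cross-positive* if $\phi(\mathbf Bx)\ge0$ whenever $x\ge0$ and $\phi$ is a positive functional with $\phi(x)=0$. This is equivalent to positivity of $\mathrm e^{t\mathbf B}$ for all $t\ge0$ [17]. Limits of maps $c_n(\mathbf T_n-\mathbf I)$, with $c_n>0$ and $\mathbf T_n$ positive, are cross-positive. In particular, $\mathbf B$ is cross-positive if $(\lambda-\mathbf B)^{-1}$ is positive along a sequence $\lambda\to\infty$.

### 2.2. Random walks and Lévy processes

The symbol $\Rightarrow$ denotes convergence in law in the Skorokhod $J_1$ topology on $[0,\infty)$. For each $n$ we have a filtration $(\mathcal F_k)_{k\ge0}$, and we usually omit $n$ from random variables.

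An *i.i.d. array* consists, for each $n$, of identically distributed, adapted vectors $F_k$, with $F_k$ independent of $\mathcal F_{k-1}$. Its *walk* is $\Xi^n_t=\sum_{k\le nt}F_k$. We call the array *tight* if

$$\limsup_n\,n\big(E(|F_1|^2\wedge1)+|E(F_1;|F_1|\le1)|\big)<\infty,\qquad\lim_{M\to\infty}\limsup_n\,nP(|F_1|>M)=0.\tag{2.1}$$

We use two standard facts.

**(W1)** An array is tight if and only if every subsequence of its walks has a further subsequence converging to a Lévy process. If $\Xi^n\Rightarrow\Xi$, then $(\Xi^n,[\Xi^n,\Xi^n])\Rightarrow(\Xi,[\Xi,\Xi])$. See [7], Sections VII.3 and VI.6.

**(W2)** Let the $F_k$ lie in a fixed finite-dimensional space of continuous vector fields, and let $z_k=z_{k-1}+F_k(z_{k-1})$ with a fixed initial law. Suppose that $\Xi^n\Rightarrow\Xi$, and that $\mathrm dz=\mathrm d\Xi(z_-)$ has a global solution which, with its left limits, stays in an open set where the fields are locally Lipschitz. Then $z_{\lfloor n\cdot\rfloor}\Rightarrow z$. See [11], Theorem 5.4.

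### 2.3. Jordan algebras

A *Jordan subalgebra* of $\mathbb S_m$ is a linear subspace $J$ that contains $I_m$ and is closed under squaring. It contains the spectral projections of its elements, and $yzy\in J$ for $y,z\in J$. We order it by $J^+=J\cap\mathbb S_m^+$. The orthogonal projection $\boldsymbol\Pi$ onto $J$ is positive. Since $z\mapsto yzy$ is self-adjoint and preserves $J$,

$$\boldsymbol\Pi(yzy)=y\,\boldsymbol\Pi(z)\,y,\qquad y\in J,\ z\in\mathbb S_m.\tag{2.2}$$

For abstract Euclidean Jordan algebras, their spectral theorem and the self-duality of their cones of squares, see [5]. We need the following finite-dimensional case of [3], Theorem 1.4.

**(ES)** Let $\mathbf P$ be a positive linear projection on a Jordan subalgebra, with $\mathbf PI=I$. Then its range is a Euclidean Jordan algebra under the product $\mathbf P((xy+yx)/2)$. The unit is $I$, and the squares are the positive semidefinite elements of the range.

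## 3. GARCH arrays and their candidate limits

**Definition 3.1.** A *GARCH array of order $r$* consists of an i.i.d. array $(\varepsilon_k)$ in $\mathbb R^d$ and adapted matrices $\Sigma_k\in\mathbb S_d^+$ such that, with $X_k=\Sigma_{k-1}^{1/2}\varepsilon_k$,

$$\Sigma_k=\Omega_n+\sum_{i=1}^r\big(\mathbf A_{n,i}(X_{k+1-i}X_{k+1-i}^*)+\mathbf B_{n,i}\Sigma_{k-i}\big),\qquad k\ge r.\tag{3.1}$$

Here $\Omega_n\in\mathbb S_d^+$, and $\mathbf A_{n,i},\mathbf B_{n,i}$ are positive maps on $\mathbb S_d$. Put

$$G^n_t=\sum_{k\le nt}X_k,\qquad V^n_t=\Sigma_{\lfloor nt\rfloor}.\tag{3.2}$$

If $(G^n,V^n)\Rightarrow(G,V)$, we call $(G,V)$ a *GARCH limit*.

The dimension and the order are fixed. The parameters, the initial values and the law of $\varepsilon_1$ may depend on $n$ in any way, and no moments are assumed. BEKK models are those whose coefficients are sums of maps $v\mapsto AvA^*$.

A random vector $\xi$ is *standardized* if $E\xi=0$ and $E\xi\xi^*=I_d$.

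**Definition 3.2.** A Lévy process $(L,Z)$ in $\mathbb R^d\times\mathbb S_d$ is a *Nelson pair* if:

(a) $L$ is continuous, with covariance matrix $\sigma^2I_d$ for some $\sigma>0$;

(b) all jumps of $Z$ have the form $xx^*$ with $x\in\mathbb R^d$;

(c) the covariance form of the Gaussian part of $(L,Z)$ is a pointwise limit of forms
$$q_{\xi,\alpha}(y,U)=\operatorname{var}(\sigma y^*\xi+\alpha\,\xi^*U\xi),$$
with $\alpha>0$ and $\xi$ bounded and standardized.

The drift is unrestricted, and the jumps of $Z$ may have infinite variation.

**Definition 3.3.** Let $\Omega\in\mathbb S_d^+$, let $\mathbf B$ be cross-positive, and let

$$\mathrm dG_t=V_{t-}^{1/2}\,\mathrm dL_t,\qquad G_0=0,\tag{3.3}$$

for a Lévy process $L$. We say that $(G,V)$ is of *COGARCH type* if, for some positive map $\mathbf A$,

$$\mathrm dV_t=(\Omega+\mathbf BV_t)\,\mathrm dt+\mathbf A(\mathrm d[G,G]_t).\tag{3.4}$$

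It is of *Nelson type* if, for some Nelson pair $(L,Z)$,

$$\mathrm dV_t=(\Omega+\mathbf BV_t)\,\mathrm dt+V_{t-}^{1/2}\,\mathrm dZ_t\,V_{t-}^{1/2}.\tag{3.5}$$

Such statements always refer to a version of $(G,V)$ on a suitable filtered space, on which the drivers are Lévy processes with respect to the filtration.

## 4. Non-degenerate limits

### 4.1. The dichotomy

We call $V$ *non-degenerate* if there is no non-zero polynomial $p$ on $\mathbb S_d$ of degree at most two such that $p(V_t^{1/2})=0$ a.s. for all $t\ge0$. It suffices that the support of one $V_t$ has positive Lebesgue measure.

**Theorem 4.1.** *Let $d\ge2$.*

(i) *Let $(G,V)$ be a GARCH limit of any order. If $V$ is non-degenerate and $G$ is not a.s. absolutely continuous, then $(G,V)$ is of COGARCH type or of Nelson type.*

(ii) *Conversely, for any data as in Definition 3.3 and any initial law on $\mathbb S_d^{++}$, each of the two systems has a unique solution. It stays positive definite and is a GARCH limit of order one.*

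**Remark 4.2.** The proof identifies the two regimes. Put $\mathbf A_n=\sum_i\mathbf A_{n,i}$. If $(\mathbf A_n)$ has a bounded subsequence, the limit is of COGARCH type. Otherwise it is of Nelson type, and necessarily

$$\mathbf A_n/\|\mathbf A_n\|\to\mathbf I,\qquad\|\mathbf A_n\|=O(\sqrt n).$$

In our normalization, $\sqrt n$ is Nelson's rate.

### 4.2. BEKK and MUCOGARCH processes

**Corollary 4.3.** *For arrays of the form (1.1), Theorem 4.1 holds, including the converse, with*

$$\begin{aligned}&\mathbf Av=AvA^*,\quad\mathbf Bv=Bv+vB^*&&\text{in (3.4)},\\&\mathbf Bv=Bv+vB^*+DvD^*&&\text{in (3.5)},\end{aligned}$$

*where $A,B,D$ are arbitrary real $d\times d$ matrices.*

**Corollary 4.4.** *Let $d\ge2$ and let $(G,V)$ solve (1.2), with $G_0=0$, $A\ne0$ and $V$ non-degenerate. Suppose that $L$ has Gaussian covariance $\tau$ and a non-zero Lévy measure. Then $(G,V)$ is a GARCH limit if and only if both of the following hold:*

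(a) *$-(BC+CB^*)\in\mathbb S_d^+$;*

(b) *either $\tau=0$, or $A$ and $\tau$ are both scalar.*

*In that case it is a limit of models (1.1).*

Non-degeneracy holds, for example, under the irreducibility conditions of [20], Theorem 5.1. It is unaffected by adding a Brownian motion to $L$, since this does not change $V$.

**Example 4.5.** Let $d\ge2$, and suppose that the continuous martingale part of $V$ has differential $V^\gamma\mathrm dW\,Q+Q^*\mathrm dW^*V^\gamma$, where $W$ is a Brownian matrix and $Q$ is invertible. The case $\gamma=1/2$ covers Wishart processes, and $\gamma=1$ covers the matrix GARCH diffusions of [13]. If the support of some $V_t$ has positive measure, then $V$ cannot occur in Theorem 4.1(i).

Indeed, (3.4) has finite variation, so (3.5) would hold. Comparing quadratic variations would give

$$4|v^\gamma UQ^*|^2=q(0,v^{1/2}Uv^{1/2}),$$

where $q$ is the Gaussian covariance form of $(L,Z)$. Both sides are polynomials in $v^{1/2}$, so this would hold on all of $\mathbb S_d^+$. It fails for $v=ww^*$ and $U=uw^*+wu^*$ with $u,w$ orthonormal.

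## 5. Degenerate limits

In this section $d\ge1$, and non-degeneracy is not assumed.

**Definition 5.1.** A *factor structure* consists of an integer $0\le m\le d$, a Jordan subalgebra $J\subset\mathbb S_m$, an invertible $d\times d$ matrix $g$, a matrix $C\in\mathbb S_{d-m}^+$ and a positive map $\boldsymbol\psi:J\to\mathbb S_{d-m}$, with $C+\boldsymbol\psi I_m$ positive definite. A $J^+$-valued process $Y$ is the *factor* of $V$ if

$$V_t=g\begin{pmatrix}Y_t&0\\0&C+\boldsymbol\psi Y_t\end{pmatrix}g^*.\tag{5.1}$$

We put $h=(I_m,0)g^{-1}$, so that $Y_t=hV_th^*$.

### 5.1. Returns with jumps

**Theorem 5.2.** *Let $(G,V)$ be a GARCH limit with $V_0\in\mathbb S_d^{++}$ a.s. Suppose that, for every $w\ne0$, the process $w^*G$ jumps with positive probability. Then (3.3) holds for a Lévy process $L$, and $V$ has a factor satisfying*

$$\mathrm dY_t=(\omega+\mathbf BY_t)\,\mathrm dt+\mathbf A(\mathrm d[G,G]_t),\tag{5.2}$$

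*where $\omega\in J^+$, $\mathbf B$ is cross-positive on $J$ and $\mathbf A:\mathbb S_d\to J$ is positive.*

*Conversely, every system (3.3), (5.1), (5.2) with positive definite $Y_0\in J$ has a unique solution, and this solution is a GARCH limit of order one.*

### 5.2. Diffusion limits

**Assumption 5.1.** We have $\varepsilon_k=n^{-1/2}\xi_k$, where the $\xi_k$ are copies of a standardized vector $\xi$ whose law does not depend on $n$. Moreover, $E|\xi|^4<\infty$ and $\operatorname{var}(\xi^*U\xi)>0$ for all $U\in\mathbb S_d\setminus\{0\}$.

The last condition holds whenever $\xi$ has a density. Let $(L,W)$ be the Brownian motion in $\mathbb R^d\times\mathbb S_d$ with the covariance of $(\xi,\xi\xi^*)$.

**Theorem 5.3.** *Let $(G,V)$ be the limit of a GARCH array satisfying Assumption 5.1, with $V_0\in\mathbb S_d^{++}$ a.s. Then (3.3) holds, and $V$ has a factor satisfying*

$$\mathrm dY_t=(\omega+\mathbf BY_t)\,\mathrm dt+\boldsymbol\Pi\big(\Theta hV_t^{1/2}\,\mathrm dW_t\,V_t^{1/2}h^*\Theta\big).\tag{5.3}$$

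*Here $\omega\in J^+$, $\mathbf B$ is cross-positive on $J$, and $\Theta\in\mathbb S_m^+$ commutes with every element of $J$.*

*Conversely, every system (3.3), (5.1), (5.3) with positive definite $Y_0\in J$ has a unique solution. It is the limit of a GARCH array of order one with the given innovations.*

**Corollary 5.4.** *If $\xi$ is standard normal, (5.3) can be replaced, in both directions of Theorem 5.3, by*

$$\mathrm dY_t=(\omega+\mathbf BY_t)\,\mathrm dt+\sum_{j}\alpha_j\,Y_t^{1/2}\,\mathrm dW^{(j)}_t\,Y_t^{1/2}.\tag{5.4}$$

*Here $J=\bigoplus_jJ_j$ is the decomposition into simple ideals, the $\alpha_j\ge0$ are arbitrary, and the $W^{(j)}$ are standard Brownian motions in $J_j$, independent of each other and of $L$.*

**Example 5.5.** If $J=\mathbb S_d$, there is one parameter $\alpha$, and every portfolio variance $w^*Vw$ has quadratic variation rate $\alpha^2(w^*Vw)^2$. If $J$ consists of the diagonal matrices, (5.4) is a system of Nelson diffusions coupled through the drift. Then (5.1) is a continuous-time generalized orthogonal model in the sense of [21].

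In general, each $J_j$ is isomorphic to the Hermitian matrices over the reals, the complex numbers or the quaternions, or to a spin factor, whose cone is a Lorentz cone. Each of these has a representation by real symmetric matrices [5], so each occurs for large enough $d$.

**Remark 5.6.** Degenerate limits outside the settings of Theorems 5.2 and 5.3 are not classified here. Neither are models with non-positive coefficient maps or with orders that grow with $n$.

## 6. Proofs and auxiliary results

We pass to subsequences without changing the notation. A *continuity time* is a time at which the limit a.s. does not jump.

### 6.1. Results on random walks and the limit equations

The first lemma recovers tightness of the noise from boundedness of a process that it drives.

**Lemma 6.1.** *Let $(F_k)$ be an i.i.d. array in a finite-dimensional space, and let $T$ be an injective linear map from that space into a Euclidean space. Let $T_k$ be adapted random linear maps, and put $z_k=\sum_{j\le k}T_{j-1}F_j$. Suppose that, for some $\delta>0$, the variables $\max_{k\le\delta n}|z_k|$ are tight and*

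$$\liminf_nP\big(|(T_k-T)f|\le|Tf|/4\text{ for all }f\text{ and all }0\le k\le\delta n\big)>0.\tag{6.1}$$

*Then the array is tight.*

**Proof.** Use the norm $|f|:=|Tf|$ and put $N=\lfloor\delta n\rfloor$. Call $k$ good if $|z_k|\le1$ and $T_k$ satisfies the inequality in (6.1). After dividing all $F_k$ by a constant, we may assume that, for large $n$, all $k\le N$ are good with probability at least $p>0$. Let $\vartheta$ be the first bad index, capped at $N$.

Let $M\ge3$. On $\{\vartheta\ge k,|F_k|>M\}$ we have $|z_k|>3M/4-1>1$. These events are therefore disjoint for $1\le k\le N$, and

$$pN\,P(|F_1|>M)\le P\Big(\max_{k\le N}|z_k|>3M/4-1\Big).$$

This proves the second part of (2.1), and shows that $nP(|F_1|>3)$ is bounded.

Now condition on $|F_k|\le3$ for all $k\le N$. The array remains i.i.d. up to time $N$. The event that all indices are good is contained in the conditioning event, so $E\vartheta\ge pN$. Let $\mu=EF_1$, and choose a unit vector $e$ with $T\mu=|\mu|e$. For $k<\vartheta$,

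$$\begin{aligned}E\big(|z_{k+1}+3e|^2-|z_k+3e|^2\mid\mathcal F_k\big)&=2\langle z_k+3e,T_k\mu\rangle+E(|T_kF_{k+1}|^2\mid\mathcal F_k)\\&\ge2|\mu|+\tfrac9{16}E|F_1|^2.\end{aligned}$$

Since $|z_\vartheta+3e|\le8$, optional stopping gives $|\mu|+E|F_1|^2=O(1/n)$ under the conditioned law. Together with the bound on $P(|F_1|>3)$, this proves (2.1). □

**Lemma 6.2.** *Let $\Xi^n$ be the walks of an i.i.d. array, and let $H^n_t=H_{\lfloor nt\rfloor}$ be adapted. Suppose that $(H^n,\Xi^n)$ converges in law to $(H,\Xi)$ in the product of the two Skorokhod spaces. Then $\Xi$ is a Lévy process in the joint filtration, and the finite-dimensional laws of $\int H^n_-\mathrm d\Xi^n$ converge jointly to those of $\int H_-\mathrm d\Xi$.*

**Proof.** Independence of the increments from the past is preserved in the limit. Riemann sums over a fixed grid of continuity times converge jointly in law, so it remains to bound their errors uniformly in $n$.

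Outside an event of arbitrarily small probability, $H^n$ and the steps of $\Xi^n$ are bounded on $[0,t]$. We may therefore truncate both. By (2.1), the truncated steps have mean and second moment $O(1/n)$. The mean square error is then at most a constant times $E\int_0^t|H^n_s-H^n_{\underline s}|^2\mathrm ds+o(1)$, where $\underline s$ is the grid point preceding $s$. This tends to zero when first $n\to\infty$ and then the mesh tends to zero. □

**Lemma 6.3.** *For positive definite initial values, each of (3.4), (3.5), (5.2) and (5.3), coupled with (3.3), has a unique global solution. The solution and its left limits are positive definite.*

**Proof.** For the first two equations put $J=\mathbb S_d$ and $Y=V$. The coefficients grow at most linearly and are locally Lipschitz in the interior of $J^+$. We only have to show that the boundary is not approached in finite time.

For (3.4) and (5.2), variation of constants gives $Y_t\ge\mathrm e^{t\mathbf B}Y_0$. The right-hand side is an interior point, because $\mathrm e^{t\mathbf B}$ is positive and invertible.

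In the other two equations the noise has the form $Y_-^{1/2}\mathrm dM\,Y_-^{1/2}$. For (3.5), $M=Z$. For (5.3), equation (2.2) gives

$$\mathrm dM=\boldsymbol\Pi(\Theta O\,\mathrm dW\,O^*\Theta),\qquad O=Y^{-1/2}hV^{1/2},\qquad OO^*=I_m,\tag{6.2}$$

so $M$ has bounded diffusion coefficients. By Itô's formula,

$$\begin{aligned}\mathrm d\log\det Y={}&\langle Y^{-1},\omega+\mathbf BY\rangle\,\mathrm dt+\operatorname{tr}\mathrm dM-\tfrac12\sum_{i,j}\mathrm d[M_{ij},M_{ij}]^c\\&+\log\det(I+\Delta M)-\operatorname{tr}\Delta M.\end{aligned}$$

The terms involving $M$ have pathwise bounded integrals on bounded intervals. If $y=\sum\lambda_ip_i$ is a spectral decomposition, cross-positivity gives

$$\langle y^{-1},\mathbf By\rangle=\sum_{i,j}\frac{\lambda_j}{\lambda_i}\langle p_i,\mathbf Bp_j\rangle\ge\sum_i\langle p_i,\mathbf Bp_i\rangle\ge-d\|\mathbf B\|.$$

Hence $\log\det Y$ is bounded below on bounded intervals. □

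### 6.2. Proofs for Section 4

We call a map on $\mathbb S_d^+$ linear if it is the restriction of a linear map.

**Lemma 6.4.** (i) *A linear map $\mathbf K$ with $\mathbf K(ww^*)\in\mathbb R\,ww^*$ for all $w$ is scalar.*

(ii) *If $M\in\mathbb S_d$ and $v\mapsto v^{1/2}Mv^{1/2}$ is linear, then $M$ is scalar.*

(iii) *Let $\mathbf K\ne0$ be positive and $\tau\in\mathbb S_d^+\setminus\{0\}$. If $v\mapsto-\mathbf K(v^{1/2}\tau v^{1/2})$ is linear and cross-positive, then $\mathbf K$ and $\tau$ are scalar.*

**Proof.** (i) Write $\mathbf K(ww^*)=c(w)ww^*$ for unit vectors $w$. For every orthonormal basis, $\mathbf KI_d=\sum_ic(w_i)w_iw_i^*$. Every $w$ is thus an eigenvector of $\mathbf KI_d$ with eigenvalue $c(w)$, so $c$ is constant.

(ii) Linearity gives $M=\sum_i(w_i^*Mw_i)w_iw_i^*$ for every orthonormal basis.

(iii) For orthonormal $u,w$, cross-positivity gives $(w^*\tau w)\,u^*\mathbf K(ww^*)u\le0$. The first factor is positive for a dense set of $w$, and $\mathbf K(ww^*)\ge0$. Hence $\mathbf K(ww^*)$ vanishes on $w^\perp$ for these $w$, and by continuity for all $w$. Apply (i) and then (ii). □

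**Proof of Theorem 4.1(i).** Put $\mathbf A_n=\sum_i\mathbf A_{n,i}$ and $\mathbf B_n=\sum_i\mathbf B_{n,i}$.

*Step 1: removing the lags.* Let $f_i(k)=\mathbf A_{n,i}(X_kX_k^*)+\mathbf B_{n,i}\Sigma_{k-1}$ and

$$S_k=\Sigma_k+\sum_{i=2}^r\sum_{l=0}^{i-2}f_i(k-l),\qquad k\ge r-1.$$

The terms of the double sum are distinct summands of $\Sigma_{k+1},\dots,\Sigma_{k+r-1}$. Therefore

$$0\le S_k\le\Sigma_k+\dots+\Sigma_{k+r-1}.\tag{6.3}$$

By (3.1), we have $(X_k,S_k-S_{k-1})=F_k(\Sigma_{k-1})$ for $k\ge r$, where

$$F_k(v)=\big(v^{1/2}\varepsilon_k,\ \Omega_n+(\mathbf B_n-\mathbf I)v+\mathbf A_n(v^{1/2}\varepsilon_k\varepsilon_k^*v^{1/2})\big).\tag{6.4}$$

The $F_k$ form an i.i.d. array in the finite-dimensional space $\mathbb F$ of maps $\mathbb S_d^+\to\mathbb R^d\times\mathbb S_d$ that are polynomials of degree at most two in $v^{1/2}$.

*Step 2: this array is tight.* By non-degeneracy and right-continuity, there are continuity times $t_1,\dots,t_\ell>0$ and points $v_j$ in the support of $V_{t_j}$ such that $Tf=(f(v_1),\dots,f(v_\ell))$ is injective on $\mathbb F$. Choose $\rho>0$ so that evaluation at any points within $2\rho$ of the $v_j$ satisfies the inequality in (6.1). The events $E_j=\{|V^n_{t_j}-v_j|<\rho\}$ have probabilities bounded away from zero for large $n$.

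Run $\ell$ copies of (3.1) with *the same* innovations. Start copy $j$, including its lagged variables, from an independent draw of the state at step $\lfloor nt_j\rfloor$ conditioned on $E_j$. Each copy has the law of the shifted original process given $E_j$.

Since $t_j$ is a continuity time, we can choose $\delta>0$ such that, for large $n$, copy $j$ stays within $2\rho$ of $v_j$ for $\lfloor\delta n\rfloor$ steps with probability at least $1-1/(2\ell)$. Let $T_k$ be evaluation at the current covariance matrices of the copies. Then (6.1) holds. The corresponding $z_k$ lists the increments of $(G,S)$ in the copies, so its maximum is tight by (6.3). Lemma 6.1 applies.

Along a subsequence, the walk of $(F_k)$ therefore converges jointly with $(G^n,V^n)$, in the product topology. In particular, the walk $L^n$ of $(\varepsilon_k)$ converges to a Lévy process $L$. Lemma 6.2 gives (3.3). The hypothesis on $G$ implies that $[L,L]$ is not identically zero. Evaluation at $v=0$ shows that $n\Omega_n\to\Omega\in\mathbb S_d^+$.

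*Step 3: bounded ARCH coefficients.* Suppose that $\mathbf A_n\to\mathbf A$ along a subsequence. By (W1), the walk of the last term in (6.4) converges. Hence $n(\mathbf B_n-\mathbf I)$ is bounded, and we may assume that it tends to a cross-positive map $\mathbf B$. By Lemma 6.2, $S_{\lfloor nt\rfloor}-S_{r-1}$ converges to the integral over $[0,t]$ of the right-hand side of (3.4).

*Step 4: unbounded ARCH coefficients.* Suppose instead that $a_n=\|\mathbf A_n\|\to\infty$ and $\mathbf K_n=\mathbf A_n/a_n\to\mathbf K$. For $M\in\mathbb S_d$ define

$$(\mathbf Q_nM)(v)=\mathbf K_n(v^{1/2}Mv^{1/2}),$$

and define $\mathbf Q$ in the same way from $\mathbf K$. For unit vectors $w$ we have $(\mathbf QM)(ww^*)=(w^*Mw)\mathbf K(ww^*)$. As $\mathbf K(ww^*)\ne0$ for a dense set of $w$, the map $\mathbf Q$ is injective. Thus the $\mathbf Q_n$ eventually have left inverses that converge.

Apply these inverses to the second component of (6.4), and put $\zeta_k=a_n\varepsilon_k\varepsilon_k^*$. We obtain deterministic $m_n\in\mathbb S_d$ such that the array $(\zeta_k-m_n)$ is tight. Subtracting $\mathbf Q_n(\zeta_k-m_n)$ from that component leaves a deterministic tight array. Hence

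$$\mathbf B_n-\mathbf I+\mathbf Q_nm_n=O(1/n).\tag{6.5}$$

The variables $a_n[L^n,L^n]_1-nm_n$ are tight. Dividing by $a_n$ shows that $[L,L]_1$ is deterministic. Thus $L$ is continuous, with covariance

$$\tau=\lim_n nm_n/a_n\ne0.$$

Multiplying (6.5) by $n/a_n$ gives $(n/a_n)(\mathbf B_n-\mathbf I)\to-\mathbf Q\tau$. The limit is linear and cross-positive. By Lemma 6.4(iii), $\mathbf K=\mathbf I$ and $\tau=\sigma^2I_d$.

Write $m_n=\mu_nI_d+m_n^0$ with $\operatorname{tr}m_n^0=0$. Then $n\mu_n/a_n\to\sigma^2$, so eventually $\mu_n>0$. Modulo linear maps, (6.5) says that $\mathbf Q_nm_n^0=O(1/n)$. By Lemma 6.4(ii), $\mathbf Q$ is injective on traceless matrices modulo linear maps. Hence $m_n^0=O(1/n)$, and we may replace $m_n$ by $\mu_nI_d$. Along a subsequence,

$$n(\mathbf B_n+\mu_n\mathbf K_n-\mathbf I)\to\mathbf B,\tag{6.6}$$

with $\mathbf B$ cross-positive, and the walk of $(\varepsilon_k,\zeta_k-\mu_nI_d)$ converges to a Lévy process $(L,Z)$. By Lemma 6.2, $S_{\lfloor nt\rfloor}-S_{r-1}$ converges to the integral of the right-hand side of (3.5).

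*Step 5: $(L,Z)$ is a Nelson pair.* Since $d\ge2$, the matrix $\zeta_1$ is singular, so $|\zeta_1-\mu_nI_d|\ge\mu_n$. By (2.1), $\mu_n=O(n^{-1/2})$. The Lévy measure of $Z$ is the vague limit, away from zero, of $n$ times the law of $\zeta_1-\mu_nI_d$. This proves (b). It also follows that $\alpha_n=\sigma^2a_n/\sqrt n$ is bounded.

Let $q$ be the Gaussian covariance form of $(L,Z)$. Let $\tilde\varepsilon$ have the law of $\varepsilon_1$ conditioned on $|(\varepsilon_1,\zeta_1-\mu_nI_d)|\le\rho_n$. If $\rho_n\to0$ slowly enough, convergence of the Lévy triplets gives

$$\sqrt n\,E\tilde\varepsilon\to0,\qquad n\operatorname{var}(y^*\tilde\varepsilon+a_n\tilde\varepsilon^*U\tilde\varepsilon)\to q(y,U).$$

Thus $\sqrt n\,\tilde\varepsilon=\sigma(H_n\xi_n+b_n)$, where $\xi_n$ is bounded and standardized, $H_n\to I_d$ is symmetric and $b_n\to0$. The rescaled variance above equals

$$q_{\xi_n,\alpha_n}\big(H_n(y+2\alpha_nUb_n/\sigma),\,H_nUH_n\big).$$

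The linear change of variables tends to the identity. Hence $q_{\xi_n,\alpha_n}\to q$, which is (c).

*Step 6: returning from $S$ to $V$.* In both cases $\mathbf B_n\to\mathbf I$ and $\|\mathbf A_n\||\varepsilon_1|^2\to0$ in probability. We may assume that each $\mathbf B_{n,i}$ converges. The limits are positive and sum to $\mathbf I$, so each maps $ww^*$ to a matrix between $0$ and $ww^*$. By Lemma 6.4(i), they equal $\beta_i\mathbf I$ with $\beta_i\ge0$.

Put $\kappa=1+\sum_i(i-1)\beta_i$. At continuity times, $S_{\lfloor nt\rfloor}-S_{r-1}$ converges to $\kappa(V_t-V_0)$, jointly with the limits in Steps 3 and 4. Dividing $\Omega$, $\mathbf B$, and $\mathbf A$ or $Z$ by $\kappa$ preserves the conditions of Definition 3.3. This gives (3.4) or (3.5). □

**Proof of Theorem 4.1(ii).** Existence and uniqueness follow from Lemma 6.3. For (3.4), let the $\varepsilon_k$ be the increments of $L$ over intervals of length $1/n$. Take $\Omega_n=\Omega/n$, $\mathbf A_n=\mathbf A$ and $\mathbf B_n=\mathrm e^{\mathbf B/n}$, and apply (W1) and (W2).

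For (3.5), we first construct $\varepsilon_k$, $a_n>0$ and $\mu_n>0$ such that

$$\text{the walk of }(\varepsilon_k,\,a_n\varepsilon_k\varepsilon_k^*-\mu_nI_d)\Rightarrow(L,Z),\qquad\mu_n\to0,\qquad n\mu_n\to\infty.\tag{6.7}$$

Suppose that $(L,Z)$ is the sum of a drift $(\gamma,\Gamma)$, a Brownian motion with covariance form $q_{\xi,\alpha}$, and a compound Poisson process of rate $\lambda$ with jumps $(0,xx^*)$, where $x$ is bounded. Put $a_n=\alpha\sqrt n/\sigma^2$, $\mu_n=\alpha/\sqrt n$ and

$$\varepsilon_1=\begin{cases}\dfrac{\sigma}{\sqrt n}\Big(I_d+\dfrac{\Gamma}{2\alpha\sqrt n}\Big)\xi+\dfrac\gamma n&\text{with probability }1-\lambda/n,\\[2mm]a_n^{-1/2}x&\text{with probability }\lambda/n.\end{cases}$$

In the first case, the step in (6.7) is $n^{-1/2}(\sigma\xi,\alpha(\xi\xi^*-I_d))+O(1/n)$, with mean $(\gamma,\Gamma)/n+o(1/n)$. In the second case it tends to $(0,xx^*)$. So (6.7) holds.

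Every Nelson pair is a weak limit of these special pairs: use (c), truncate the Lévy measure and adjust the drift. A sufficiently slow diagonal sequence gives (6.7) in general.

Now take $\Omega_n=\Omega/n$, $\mathbf A_n=a_n\mathrm e^{\mathbf B/n}$ and $\mathbf B_n=(1-\mu_n)\mathrm e^{\mathbf B/n}$. Then

$$\Sigma_k=\Omega/n+\mathrm e^{\mathbf B/n}\big(\Sigma_{k-1}+\Sigma_{k-1}^{1/2}(a_n\varepsilon_k\varepsilon_k^*-\mu_nI_d)\Sigma_{k-1}^{1/2}\big),$$

and (W2) applies. □

**Proof of Corollary 4.3.** The set of maps $v\mapsto AvA^*$ is closed, which gives the form of $\mathbf A$. By Step 3 or (6.6),

$$\mathbf Bv=\lim_n n(E_nvE_n^*+D_nvD_n^*-v)$$

for some matrices $E_n,D_n$, with $D_n=0$ in Step 3. Rotating the pair $(E_n,D_n)$ does not change this expression. We may thus assume that $\operatorname{tr}D_n=0$ and $\operatorname{tr}E_n\ge0$.

Taking $v=ww^*$ gives $(u^*E_nw)^2+(u^*D_nw)^2=O(1/n)$, uniformly over orthonormal $u,w$. Hence $D_n$ and the traceless part of $E_n$ are $O(n^{-1/2})$. Taking $v=I_d$ then shows that $H_n=E_n-I_d=O(n^{-1/2})$. It follows that $H_nv+vH_n^*=O(1/n)$ for all $v$. The map $v\mapsto Hv+vH^*$ determines $H$, so $H_n=O(1/n)$. Let $B$ and $D$ be subsequential limits of $nH_n$ and $\sqrt nD_n$.

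Conversely, put $E_n=I_d+B/n$ and $D_n=D/\sqrt n$. For (3.4), use $A_n=A$ and $B_n=E_n$. For (3.5), use (6.7) and

$$A_n=\sqrt{a_n}\Big(E_n+\sqrt{(1-\mu_n)/\mu_n}\,D_n\Big),\qquad B_n=\sqrt{1-\mu_n}\,E_n-\sqrt{\mu_n}\,D_n.$$

Then $A_n/\sqrt{a_n}\to I_d$ because $n\mu_n\to\infty$, and (6.6) holds with $\mathbf K_nv=A_nvA_n^*/a_n$. Apply (W2). □

**Proof of Corollary 4.4.** Suppose that $(G,V)$ is a GARCH limit. Since $G$ jumps, Theorem 4.1 gives (3.4). This is an identity between the paths of $G$ and $V$, so it also holds for the solution of (1.2).

Compare the jumps in the two equations. The compensation formula gives an $x\ne0$ such that

$$\mathbf A(v^{1/2}xx^*v^{1/2})=Av^{1/2}xx^*v^{1/2}A^*$$

at $v=V_t$, a.s. for almost every $t$. By right-continuity and non-degeneracy, this holds for all $v$. The vectors $v^{1/2}x$ cover an open set, so $\mathbf Av=AvA^*$.

Comparing the continuous parts in the same way gives

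$$\Omega+\mathbf Bv+Av^{1/2}\tau v^{1/2}A^*=B(v-C)+(v-C)B^*,\qquad v\in\mathbb S_d^+.$$

At $v=0$ this yields (a). It also shows that $-Av^{1/2}\tau v^{1/2}A^*=\mathbf Bv-Bv-vB^*$, which is linear and cross-positive. Lemma 6.4(iii) yields (b).

Conversely, under (a) and (b), equation (1.2) is of the COGARCH form in Corollary 4.3. If $A=aI_d$ and $\tau=\sigma^2I_d$, one replaces $B$ by $B-\tfrac12a^2\sigma^2I_d$. □

### 6.3. Proofs for Section 5

Let $\mathbb V=\mathbb S_d^r\times\mathbb R$, ordered componentwise, and let $\chi$ denote the last coordinate. We identify the diagonal $\mathbb D=\{(v,\dots,v,c)\}$ with the block diagonal matrices $v\oplus c$ in $\mathbb S_{d+1}$. Put

$$x_k=(\Sigma_k,\dots,\Sigma_{k-r+1},1),\qquad x(t)=V_t\oplus1\in\mathbb D,\qquad\mathbf ev=(v,0,\dots,0).$$

A *companion map* has the form

$$\boldsymbol\Phi_n(v_1,\dots,v_r,c)=\Big(c\,\Omega_n+\sum_i\mathbf C_{n,i}v_i,\ v_1,\dots,v_{r-1},\ c\Big)$$

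with positive maps $\mathbf C_{n,i}$. Its resolvent is

$$\mathbf R_n(\lambda)=(\lambda+n(\mathbf I-\boldsymbol\Phi_n))^{-1}=\frac1{n+\lambda}\sum_{k\ge0}\Big(1+\frac\lambda n\Big)^{-k}\boldsymbol\Phi_n^k,\tag{6.8}$$

whenever the series converges. If $x_k=\boldsymbol\Phi_nx_{k-1}+u_k$, then

$$\mathbf R_n(\lambda)(x_k-x_{k-1})=\frac1n(\lambda\mathbf R_n(\lambda)-\mathbf I)x_{k-1}+\mathbf R_n(\lambda)u_k.\tag{6.9}$$

**Lemma 6.5.** *Suppose that $\limsup_n\max_{k\le\delta n}\|\boldsymbol\Phi_n^k\|<\infty$ for some $\delta>0$. Then, along a subsequence and for all large integers $\lambda$,*

$$\mathbf R_n(\lambda)\to\mathbf R(\lambda)=(\lambda-\boldsymbol\Lambda)^{-1}\mathbf P.$$

*Here $\mathbf P$ is a positive projection onto a subspace $\mathbb H\subset\mathbb D$, and $\boldsymbol\Lambda$ is cross-positive on $\mathbb H$ for the inherited order. Moreover, $\chi\mathbf P=\chi$ and $\chi\boldsymbol\Lambda=0$.*

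**Proof.** Submultiplicativity gives $\|\boldsymbol\Phi_n^k\|\le c\,\mathrm e^{ck/n}$, and so $\limsup_n\|\mathbf R_n(\lambda)\|\le c/(\lambda-c)$ for $\lambda>c$. A diagonal argument yields positive limits $\mathbf R(\lambda)$ satisfying the resolvent identity. They have a common range $\mathbb H$ and a common kernel, and

$$\lambda\mathbf R(\lambda)\mathbf R(\mu)=\mathbf R(\mu)-\mathbf R(\lambda)+\mu\mathbf R(\lambda)\mathbf R(\mu)\to\mathbf R(\mu),\qquad\lambda\to\infty.$$

Hence the range and the kernel are complementary, and $\lambda\mathbf R(\lambda)$ tends to the associated projection $\mathbf P$. On $\mathbb H$, the map $\boldsymbol\Lambda=\lambda-\mathbf R(\lambda)^{-1}$ does not depend on $\lambda$ and has positive resolvents.

Since $(\mathbf I-\boldsymbol\Phi_n)\mathbf R_n(\lambda)=O(1/n)$, the shift components of $\boldsymbol\Phi_n$ force $\mathbb H\subset\mathbb D$. The last assertion follows from $\chi\mathbf R_n(\lambda)=\chi/\lambda$. □

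**Lemma 6.6.** *In Lemma 6.5, suppose that $\mathbb H$ contains $v_0\oplus1$ with $v_0$ positive definite. Let $\mathbf K:\mathbb D\to\mathbb H$ be positive, with $\chi\mathbf K=0$ and $-\mathbf K|_{\mathbb H}$ cross-positive. Then there is a factor structure such that*

$$(y,c)\mapsto g\big(y\oplus(cC+\boldsymbol\psi y)\big)g^*\oplus c$$

*is an order isomorphism from $J\times\mathbb R$ onto $\mathbb H$. In these coordinates,*

$$\boldsymbol\Lambda(y,c)=(c\,\omega+\mathbf By,0),\qquad\mathbf K(v\oplus0)=\big(\boldsymbol\Pi(\Theta hvh^*\Theta),0\big),$$

*with $\omega,\mathbf B,\Theta$ as in Theorem 5.3.*

**Proof.** After a congruence, $v_0=I_d$. By (ES), applied to $\mathbf P|_{\mathbb D}$, the space $\mathbb H$ is a Euclidean Jordan algebra with unit $I=I_{d+1}$. Fix an associative inner product $(\cdot,\cdot)$ on it. Below, *idempotent* refers to this algebra, while juxtaposition is the ordinary matrix product.

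Let $\mathbf T$ be $\mathbf P|_{\mathbb D}$ or $\mathbf K$. Define the positive map $\mathbf T^\dagger:\mathbb H\to\mathbb D$ by $\operatorname{tr}(\mathbf T^\dagger(u)x)=(u,\mathbf Tx)$, and put $R_{\mathbf T}=\mathbf T^\dagger I$.

For an idempotent $e$ we have $(e,I-e)=0$, and hence $(e,\mathbf T(I-e))=0$. For $\mathbf K$ this uses both positivity and the cross-positivity of $-\mathbf K$. Two positive semidefinite matrices with zero inner product have zero product. Therefore

$$\mathbf T^\dagger(e)\,(I-e)=0,\qquad\mathbf T^\dagger(I-e)\,e=0.$$

It follows that $\mathbf T^\dagger e=R_{\mathbf T}e$ and $R_{\mathbf T}(e-e^2)=0$. Idempotents span $\mathbb H$, so

$$\mathbf T^\dagger u=R_{\mathbf T}u=uR_{\mathbf T},\qquad u\in\mathbb H,\tag{6.10}$$

where the second equality follows by transposition. For $x\ge0$, we have $\operatorname{tr}(R_{\mathbf T}x)=0$ exactly when $\mathbf Tx=0$. Thus the range of $R_{\mathbf T}$ does not depend on the chosen inner product.

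Let $E\subset\mathbb R^{d+1}$ be the range of $R_{\mathbf P}+R_{\mathbf K}$. It is invariant under $\mathbb H$ by (6.10). It contains the last coordinate axis, because $\mathbf P(0\oplus1)\ne0$. The restriction $\pi u=u|_E$ maps idempotents to orthogonal projections. Projections that sum to the identity are mutually orthogonal, so the spectral theorem shows that $\pi$ is a Jordan homomorphism. If $\pi u=0$, then $\mathbf P^\dagger u=0$ and $(u,u)=0$. Hence $\pi$ is injective, and $u\ge0$ if and only if $\pi u\ge0$.

Let $\mathbb H_0=\mathbb H\cap\ker\chi$. Let $E_1\subset\mathbb R^d$ be the sum of the ranges of the matrices in $\pi\mathbb H_0$, and put $m=\dim E_1$. The space $\pi\mathbb H_0$ is closed under squaring. It therefore contains the projection onto $E_1$, which is a polynomial without constant term in the sum of the squares of a basis. So its restriction $J$ to $E_1$ is a Jordan subalgebra.

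Since $\mathbb H=\mathbb H_0+\mathbb RI$, every $u\in\mathbb H$ acts as some $y\in J$ on $E_1$, and as the scalar $c=\chi(u)$ on the orthogonal complement of $E_1$ in $E$. The map $u\mapsto(y,c)$ is thus a Jordan and order isomorphism. The restriction of $u$ to the complement of $E_1$ in $\mathbb R^d$ is a positive linear function $cC+\boldsymbol\psi y$ of $(y,c)$, and $C+\boldsymbol\psi I_m=I_{d-m}$. This gives the factor structure. The form of $\boldsymbol\Lambda$ follows from its cross-positivity and $\chi\boldsymbol\Lambda=0$.

Finally, apply (6.10) to $\mathbf K$ with the associative inner product $\langle y,y'\rangle+cc'$. Let $f\in\mathbb H$ have coordinates $(0,1)$. As $\chi\mathbf K=0$, we get $R_{\mathbf K}f=0$. The range of $R_{\mathbf K}$ lies in $E$, and therefore in $E_1$. Let $\Theta$ be the square root of $R_{\mathbf K}|_{E_1}$; it commutes with $J$. By (6.10), the $J$-coordinate $y$ of $\mathbf K(v\oplus0)$ satisfies

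$$\langle U,y\rangle=\operatorname{tr}(\Theta^2Uhvh^*)=\langle U,\Theta hvh^*\Theta\rangle,\qquad U\in J.\qquad\square$$

**Proof of Theorem 5.2.** Apply Lemma 6.1 with $F_k=\varepsilon_k$, $T_k=\Sigma_k^{1/2}$ and $T=v_0^{1/2}$, where $v_0$ is a positive definite point of the support of $V_0$. It shows that $(\varepsilon_k)$ is tight. By (W1) and Lemma 6.2, equation (3.3) holds and $\sum_{k\le nt}X_kX_k^*$ converges jointly to $[G,G]_t$.

Define $M_{n,i}\in\mathbb S_d^+$ by $\operatorname{tr}\mathbf A_{n,i}(ww^*)=w^*M_{n,i}w$. By (3.1), $X_k^*M_{n,i}X_k\le\operatorname{tr}\Sigma_{k+i-1}$ for $k\ge r$. If $|M_{n,i}|\to\infty$ along a subsequence, a limit point of $M_{n,i}/|M_{n,i}|$ would a.s. annihilate every jump of $G$. This contradicts the hypothesis. So we may assume that all $\mathbf A_{n,i}$ converge, and we write $\mathbf A_\infty$ for the sum of the limits.

Take $\mathbf C_{n,i}=\mathbf B_{n,i}$. Then $x_{r-1+k}\ge\boldsymbol\Phi_n^kx_{r-1}$. With probability bounded away from zero, $x_{r-1}$ dominates a fixed interior point and $\max_{k\le n}|x_{r-1+k}|$ is at most a fixed constant. Hence Lemma 6.5 applies. Summing (6.9) and passing to the limit gives

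$$\mathbf R(\lambda)(x(t)-x(0))=\int_0^t(\lambda\mathbf R(\lambda)-\mathbf I)x(s)\,\mathrm ds+\mathbf R(\lambda)\mathbf e\mathbf A_\infty[G,G]_t.$$

Applying $\mathbf I-\mathbf P$ shows that $x(t)\in\mathbb H$ for all $t$. Applying $\lambda-\boldsymbol\Lambda$ then gives

$$\mathrm dx=\boldsymbol\Lambda x\,\mathrm dt+\mathbf P\mathbf e\mathbf A_\infty(\mathrm d[G,G]).$$

By Lemma 6.6 with $\mathbf K=0$, this is (5.1) and (5.2).

For the converse, put $\boldsymbol\iota y=g(y\oplus\boldsymbol\psi y)g^*$. Use the increments of $L$ as innovations, and take

$$\Omega_n=g(0\oplus C)g^*+\boldsymbol\iota\omega/n,\qquad\mathbf A_n=\boldsymbol\iota\mathbf A,\qquad\mathbf B_nv=\boldsymbol\iota\,\mathrm e^{\mathbf B/n}\boldsymbol\Pi(hvh^*).\tag{6.11}$$

This recursion preserves the form (5.1). Apply Lemma 6.3 and (W2) to the returns and the factor. □

For Theorem 5.3, take $\mathbf C_{n,i}=\mathbf B_{n,i}+\mathbf A_{n,i}/n$ and put

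$$\mathbf a_i=\mathbf e\mathbf A_{n,i}/n,\qquad\boldsymbol\Psi_n(v_1,\dots,v_r,c)=\sum_i\mathbf a_iv_i,\qquad\eta_k=\Sigma_{k-1}^{1/2}(\xi_k\xi_k^*-I_d)\Sigma_{k-1}^{1/2}.$$

Both $\boldsymbol\Psi_n$ and $\boldsymbol\Phi_n-\boldsymbol\Psi_n$ are positive, and

$$x_k=\boldsymbol\Phi_nx_{k-1}+\sum_i\mathbf a_i\eta_{k+1-i},\qquad k\ge r.\tag{6.12}$$

We have assumed no moment bounds on $V^n$, so the following estimate has to come from weak convergence alone.

**Lemma 6.7.** *Under the hypotheses of Theorem 5.3, there are $\delta,c>0$ such that, for large $n$,*

$$\max_{k\le\delta n}\|\boldsymbol\Phi_n^k\|+\sum_{0\le k\le\delta n}\|\boldsymbol\Phi_n^k\boldsymbol\Psi_n\|^2\le c.$$

**Proof.** Choose a positive definite $v_0$ in the support of $V_0$. Put $\bar x=(v_0,\dots,v_0,1)$ and $\mathcal U=\{v:v_0/2\le v\le2v_0\}$.

First fix deterministic values for the variables up to step $r-1$. For $j\ge r$, define $\tilde\eta_j$ like $\eta_j$, but replace $\Sigma_{j-1}$ by $v_0$ when it lies outside $\mathcal U$. Let $\tilde x_k$ solve (6.12) with this noise. Then

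$$\tilde x_k=m_k+\sum_{j=r}^k\mathbf T_{k-j}\tilde\eta_j,\qquad\mathbf T_l=\sum_{i\le(l+1)\wedge r}\boldsymbol\Phi_n^{l+1-i}\mathbf a_i.$$

Here $m_k$ is deterministic, and $m_k=\boldsymbol\Phi_nm_{k-1}$ for $k\ge2r$.

The $\tilde\eta_j$ are martingale differences. By Assumption 5.1 and compactness of $\mathcal U$, every linear map $\mathbf T$ satisfies

$$c_1\|\mathbf T\|\le E|\mathbf T\tilde\eta_j|\le(E|\mathbf T\tilde\eta_j|^2)^{1/2}\le c_2\|\mathbf T\|.$$

Put $s_k^2=|m_k-\bar x|^2+\sum_{l\le k-r}\|\mathbf T_l\|^2$. Orthogonality bounds the $L^2$ norm of $\tilde x_k-\bar x$ above by a constant times $s_k$. Burkholder's inequality bounds its $L^{3/2}$ norm below by a constant times

$$E\Big(|m_k-\bar x|^2+\sum_j|\mathbf T_{k-j}\tilde\eta_j|^2\Big)^{1/2},$$

which is at least $(1\wedge c_1)s_k$ by Jensen's inequality. Hölder's inequality now gives

$$P(|\tilde x_k-\bar x|\ge c_3s_k)\ge p.\tag{6.13}$$

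The constants $c_3,p>0$ do not depend on $n$, $k$ or the initial values.

Choose $\rho>0$ so small that the closed $\rho$-ball around $v_0$ lies in $\mathcal U$, and that $|x-\bar x|\le\sqrt r\rho/c_3$ implies $\bar x/2\le x\le2\bar x$. By weak convergence and right-continuity at zero, there is $\delta>0$ such that, for large $n$,

$$P\big(|\Sigma_k-v_0|\le\rho\text{ for all }k\le\delta n+2r\ \big|\ |\Sigma_0-v_0|<\rho/2\big)>1-p.$$

The same bound therefore holds for some deterministic initial values. On the event in question, $\tilde x_k=x_k$ and $|x_k-\bar x|\le\sqrt r\rho$. By (6.13), $s_k\le\sqrt r\rho/c_3$ for $r\le k\le\delta n+2r$.

For $l\le\delta n$ we conclude that

$$\boldsymbol\Phi_n^l\bar x\le2\boldsymbol\Phi_n^lm_{2r}=2m_{2r+l}\le4\bar x,$$

which bounds $\|\boldsymbol\Phi_n^l\|$. Since $\mathbf T_{l+i-1}-\boldsymbol\Phi_n^l\mathbf a_i$ is positive, the bound on $s_k$ also bounds the sum. □

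**Proof of Theorem 5.3.** By Lemma 6.7, Lemma 6.5 applies. Split the series (6.8) into blocks of length $\lfloor\delta n\rfloor$. By Lemma 6.7 and the Cauchy–Schwarz inequality, the sum of $\|\boldsymbol\Phi_n^k\boldsymbol\Psi_n\|$ over block $j\ge0$ is at most $c^j\sqrt{c\delta n}$. Hence $\|\mathbf R_n(\lambda)\boldsymbol\Psi_n\|=O(n^{-1/2})$ for large $\lambda$. We may assume that, for all large integers $\lambda$,

$$\sqrt n\,\mathbf R_n(\lambda)\boldsymbol\Psi_n\to\mathbf K(\lambda).$$

These maps are positive, and $\chi\mathbf K(\lambda)=0$.

Donsker's theorem and Lemma 6.2 give (3.3), and show that $n^{-1/2}\sum_{k\le nt}\eta_k$ converges jointly to $N_t=\int_0^tV_-^{1/2}\mathrm dW\,V_-^{1/2}$. Summing (6.9) and passing to the limit gives

$$\mathbf R(\lambda)(x(t)-x(0))=\int_0^t(\lambda\mathbf R(\lambda)-\mathbf I)x(s)\,\mathrm ds+\mathbf K(\lambda)(N_t\oplus0).$$

After applying $\mathbf I-\mathbf P$, this equates a continuous local martingale with an absolutely continuous process, so both vanish. Hence $x(t)\in\mathbb H$ for all $t$. The covariance rate of $N$ is non-singular near time zero, so also $\mathbf K(\lambda)\mathbb D\subset\mathbb H$.

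The resolvent identity gives $\mathbf K(\mu)-\mathbf K(\lambda)=(\lambda-\mu)\mathbf R(\lambda)\mathbf K(\mu)$. It follows that

$$\mathbf K=(\lambda-\boldsymbol\Lambda)\mathbf K(\lambda)|_{\mathbb D}$$

does not depend on $\lambda$. It is positive, being the limit of $\lambda\mathbf K(\lambda)|_{\mathbb D}$. We have obtained

$$\mathrm dx=\boldsymbol\Lambda x\,\mathrm dt+\mathbf K(\mathrm dN\oplus0).\tag{6.14}$$

It remains to show that $-\mathbf K|_{\mathbb H}$ is cross-positive. Fix $\theta>0$. For $n\ge\theta^2$, the map $\boldsymbol\Phi_n-\theta n^{-1/2}\boldsymbol\Psi_n$ is a companion map dominated by $\boldsymbol\Phi_n$. Its resolvent $\mathbf R_n^\theta(\lambda)$ is therefore positive and bounded in $n$, and

$$\mathbf R_n(\lambda)=\mathbf R^\theta_n(\lambda)+\theta\sqrt n\,\mathbf R_n(\lambda)\boldsymbol\Psi_n\mathbf R^\theta_n(\lambda).$$

As in Lemma 6.5, any limit point $\mathbf R^\theta(\lambda)$ has range in $\mathbb D$. The limit of the last identity shows that its range lies in $\mathbb H$, and that

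$$(\lambda-\boldsymbol\Lambda+\theta\mathbf K)\,\mathbf R^\theta(\lambda)=\mathbf P.$$

Thus $\boldsymbol\Lambda-\theta\mathbf K$ has positive resolvents on $\mathbb H$ and is cross-positive. Dividing by $\theta$ and letting $\theta\to\infty$ proves the claim. Lemma 6.6 turns (6.14) into (5.1) and (5.3).

For the converse, let $\Theta_n=(I_m-n^{-1/2}\Theta^2)^{1/2}$ for large $n$. Take $\Omega_n$ from (6.11), and take the positive maps

$$\mathbf A_nv=\sqrt n\,\boldsymbol\iota\,\mathrm e^{\mathbf B/n}\boldsymbol\Pi(\Theta hvh^*\Theta),\qquad\mathbf B_nv=\boldsymbol\iota\,\mathrm e^{\mathbf B/n}\boldsymbol\Pi(\Theta_nhvh^*\Theta_n).$$

The recursion preserves the form (5.1). Since $\Theta$ commutes with $J$, its factor satisfies

$$Y_k=\omega/n+\mathrm e^{\mathbf B/n}\big(Y_{k-1}+n^{-1/2}\boldsymbol\Pi(\Theta h\eta_kh^*\Theta)\big).$$

Apply Lemma 6.3 and (W2). □

**Proof of Corollary 5.4.** For normal $\xi$, the processes $L$ and $W$ are independent, and $\operatorname{var}\langle U,W_1\rangle=2\operatorname{tr}U^2$. Let $M$ be as in (6.2). For $U\in J$, the martingale $\langle U,M\rangle$ has the constant variance rate $2\operatorname{tr}(\Theta^4U^2)$. By Lévy's characterization, $M$ is a Brownian motion in $J$, independent of $L$.

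Because $\Theta$ commutes with $J$, the bilinear form $2\operatorname{tr}(\Theta^4UU')$ is associative. The covariance operator of $M$ therefore commutes with all Jordan multiplications. Its eigenspaces are ideals, so it acts on each $J_j$ as a scalar $\alpha_j^2$. This is (5.4).

Conversely, given the $\alpha_j$, take $\Theta=\sum_j(\alpha_j^2/2)^{1/4}p_j$, where $p_j$ is the unit of $J_j$. □
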